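\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\EU}{\mathcal{E}_U}
\newcommand{\conn}[2]{\langle #1 \sim #2\rangle}

\begin{document}
\title{Deciding Bernays-Sch\"onfinkel via\\ Minimal Unsat Cores: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Bernays-Sch\"onfinkel via Minimal Unsat Cores}
\institute{}
\maketitle

\begin{abstract}
Eisenhofer, Rawson and Kov\'acs search for matrix proofs with a SAT solver, adding clause copies as unsat cores demand.
We give a short proof of their theorem that this search decides the Bernays-Sch\"onfinkel class, given appropriate start clauses, minimal cores, and copies that are selected in order and have distinct ground instances.
One explicit truth assignment replaces their chain of completeness results, and fairness is not needed.
For correctness we exempt copies beyond the current limit from unification, as their later paper does, and we show that this cannot be omitted.
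Termination holds either way.
\end{abstract}

\section{Introduction}
The \emph{connection method}~\cite{Bibel} refutes a clause set by finding copies of its clauses, and a substitution, such that every path through the copies contains two complementary literals.
How many copies are needed is not known in advance.
The SAT encoding $\EU$ of Eisenhofer, Rawson and Kov\'acs~\cite{spanning} therefore limits the number of copies of each clause, and lets \emph{unsat cores} determine which limits to raise.
Their main result is that the search, with duplicate copies excluded and minimal cores, terminates on effectively propositional input and so decides the Bernays-Sch\"onfinkel class~\cite[Sect.~7, Theorem~6]{spanning}.

Their proof treats satisfiable input by counting ground instances, and unsatisfiable input by the completeness of $\EU$.
Most of the work is in the latter.
It uses a theorem on fully connected matrices, the completeness of a second encoding, fairness, and a case analysis of how the solver fails on a maximal representable part of a proof.
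A later version~\cite{finding} keeps this completeness argument.

\emph{We replace all of it by one truth assignment.}
The two kinds of connection constraint in $\EU$ are instances of a single scheme (Section~\ref{sec:encoding}).
A minimal proof satisfies this scheme at \emph{every} limit, even one too small to hold the proof, because a path through part of the proof can be continued by an open path through the rest (Section~\ref{sec:cores}).
Hence no core is empty on unsatisfiable input.
The count of ground instances from~\cite{spanning} then gives termination, whether or not the input is satisfiable (Section~\ref{sec:epr}).
Apart from the decidability of unification, we use only Herbrand's theorem.

Our hypotheses are those used in the original proof, without fairness: appropriate start clauses, minimal cores, and copies selected in order with distinct ground instances.
One detail of the encoding needs care.
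As in~\cite[Example~5]{finding}, we do not unify with copies beyond the limit, whereas the formulas of~\cite{spanning}, read literally, do.
We prove termination, which is the statement of~\cite[Theorem~6]{spanning}, for both readings.
We prove correctness of the answer for the first; for the second it is false (Example~\ref{ex:spare}).

\section{Preliminaries}
\label{sec:preliminaries}
The input is a finite set $N$ of first-order clauses, with equality axiomatised if present.
We add a constant to the signature if there is none.
Substitutions map all variables to ground terms.
We call $N$ \emph{effectively propositional} (EPR) if all its function symbols are constants; this is the clausal form of the Bernays-Sch\"onfinkel class.

\subsection{Matrices and Spanning Connections}
Each $C \in N$ has \emph{copies} $C^1, C^2, \ldots$, and no two copies share a variable.
Literals of different copies count as different objects.
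A substitution $\sigma$ \emph{connects} $L$ and $K$ if $\sigma(L)$ and $\sigma(K)$ are complementary, and $L \bowtie K$ means that some substitution does.
A \emph{matrix} $M$ is a finite set of copies, and a \emph{path} through $M$ picks one literal from each.
A path is \emph{open} under $\sigma$ if $\sigma$ connects no two of its literals.
The empty matrix has one path, which is open.
We call $(M,\sigma)$ a \emph{proof} if no path through $M$ is open.

An open path exists exactly when $\sigma(M)$ is satisfiable: make its literals true or, conversely, pick a true literal from each clause.
Herbrand's theorem states that $N$ is unsatisfiable iff some finite set of ground instances of its clauses is.
Thus $N$ is unsatisfiable iff it has a proof.

\subsection{Minimal Proofs and Start Clauses}
A proof $(M,\sigma)$ is \emph{minimal} if every proper subset of $M$ has an open path under~$\sigma$.
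The copies in a minimal proof have pairwise distinct instances under $\sigma$, since a duplicate could be deleted.

Some input clauses are designated \emph{start clauses}.
The choice is \emph{appropriate} if either $N$ is satisfiable or some minimal proof contains a copy of a start clause.
This holds whenever the remaining clauses are satisfiable, and in particular when all clauses are start clauses.

\section{Encoding Matrices}
\label{sec:encoding}
We restate $\EU$ with the refinements used in~\cite[Sect.~7]{spanning}.
Fix a \emph{multiplicity} $\mu\colon N \to \mathbb{N}$.
Call $C^k$ \emph{ordinary} if $k \le \mu(C)$ and \emph{spare} if $k = \mu(C)+1$.
Each ordinary or spare copy $A = C^k$ has a SAT variable $S_A = S_C^k$, and is \emph{selected} if this variable is true.
For literals $L \bowtie K$ of different ordinary copies there is a variable $\conn{L}{K}$, identified with $\conn{K}{L}$.
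If $K$ is in a spare copy, $\conn{L}{K}$ stands for the constant $\top$.

\paragraph{\bf Propositional constraints.}
A start clause is selected, and copies are selected in order:
\begin{gather}
\bigvee_{C \text{ a start clause}} S_C^1, \label{eq:start}\\
S_C^{k+1} \Rightarrow S_C^k \qquad (C \in N,\ 1 \le k \le \mu(C)). \label{eq:order}
\end{gather}
For each non-empty set $X$ of ordinary copies and each path $U$ through $X$, selecting $X$ requires a connection that lies within $U$ or leads from $U$ out of $X$:
\begin{equation}
\label{eq:path}
\bigwedge_{A \in X} S_A \;\Rightarrow\;
\bigvee_{L,K \in U} \conn{L}{K} \;\vee\;
\bigvee_{L \in U}\ \bigvee_{B \notin X}\ \bigvee_{K \in B} \bigl(S_B \wedge \conn{L}{K}\bigr).
\end{equation}
Here $B$ ranges over ordinary and spare copies, and only pairs $L \bowtie K$ are listed.
Scheme~\eqref{eq:path} is the open-path constraint~(10) of~\cite{spanning}.
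Its case $|X| = 1$ is the full-connectedness constraint~(9) there, which therefore needs no separate treatment.

\paragraph{\bf Unification constraints.}
A \emph{model} of $\EU(\mu)$ is an assignment satisfying \eqref{eq:start}--\eqref{eq:path} for which there is a substitution $\sigma$ such that
\begin{description}
\item[(U)] $\sigma$ connects $L$ and $K$ for each true variable $\conn{L}{K}$, and
\item[(D)] if $N$ is EPR, distinct selected copies of a clause, ordinary or spare, have distinct instances under $\sigma$.
\end{description}
Condition (D) is the exclusion of duplicates over a finite Herbrand universe.

\paragraph{\bf Proof search.}
The \emph{assumptions} are the literals $\kappa_C := \lnot S_C^{\mu(C)+1}$ for $C \in N$.
A \emph{core} is a set of assumptions that no model satisfies simultaneously.
It is \emph{minimal} if no proper subset is a core.

Initially $\mu$ is $1$ on start clauses and $0$ elsewhere.
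Each \emph{round} solves $\EU(\mu)$ afresh.
If some model satisfies all assumptions, the search returns its selected copies and $\sigma$.
Otherwise it obtains a core.
If that core is empty, it answers ``satisfiable''.
If not, it raises $\mu(C)$ for one or more $C$ with $\kappa_C$ in the core, and begins the next round.
The search is \emph{fair} if $\mu(C)$ is raised infinitely often whenever $\kappa_C$ is in the core in infinitely many rounds.

Each round is a finite computation.
There are finitely many assignments, and $\sigma$ can be sought by enumeration for EPR input and by unification otherwise.

\begin{theorem}[Soundness]
\label{thm:sound}
If the search returns $(X,\sigma)$, then $(X,\sigma)$ is a proof.
\end{theorem}
\begin{proof}
The set $X$ of selected copies is non-empty by~\eqref{eq:start}, and its members are ordinary by the assumptions.
Let $U$ be a path through $X$.
No $B \notin X$ is selected, so~\eqref{eq:path} makes some $\conn{L}{K}$ with $L,K \in U$ true.
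By (U), $U$ is not open.
\qed
\end{proof}

\section{Completeness via a Single Assignment}
\label{sec:cores}
Every model violates some member of every core.
To learn what all cores must contain, it therefore suffices to write down one model.

\begin{lemma}[Missing Copy]
\label{lem:missing}
Let $(M,\sigma)$ be a minimal proof containing a copy of a start clause, and let $m(C)$ be the number of copies of $C$ in $M$.
For every $\mu$, every core of $\EU(\mu)$ contains some $\kappa_C$ with $\mu(C) < m(C)$.
\end{lemma}
\begin{proof}
Renumber the copies so that $M = \{C^k \mid C \in N,\ 1 \le k \le m(C)\}$.
Assign the variables of $\EU(\mu)$ by
\[
S_C^k \text{ is true iff } k \le m(C),
\qquad
\conn{L}{K} \text{ is true iff $\sigma$ connects $L$ and $K$}.
\]
This violates $\kappa_C$ exactly when $\mu(C) < m(C)$, so we need only show that it is a model.
Constraints \eqref{eq:start}, \eqref{eq:order} and (U) hold by construction, and (D) by minimality.

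Consider an instance of~\eqref{eq:path} with true premise, so that $\emptyset \ne X \subseteq M$.
By minimality there is an open path $V$ through $M \setminus X$.
Then $U \cup V$ is a path through $M$, so $\sigma$ connects two of its literals $L$ and $K$.
They are not both in $V$; say $L \in U$.
If $K \in U$, the first disjunction of~\eqref{eq:path} holds.
Otherwise $K$ lies in some $D^j \in M \setminus X$, and the second holds:
\begin{itemize}
\item If $j \le \mu(D)$, take $B = D^j$ and the literal $K$.
\item If $j > \mu(D)$, take the spare copy $B$ of $D$ and its literal $K'$ corresponding to $K$.
This copy is outside $X$, and is selected because $\mu(D)+1 \le j \le m(D)$.
Neither $K$ nor its variant $K'$ shares a variable with $L$, so $L \bowtie K'$, and $\conn{L}{K'}$ is $\top$.
\qed
\end{itemize}
\end{proof}

The lemma is all that the decision procedure needs.
It also yields completeness for arbitrary first-order input~\cite[Theorem~5]{spanning}.

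\begin{corollary}[Completeness]
\label{cor:complete}
If $N$ is unsatisfiable and the start clauses are appropriate, every fair search returns a proof, whether or not its cores are minimal.
\end{corollary}
\begin{proof}
Fix $M$ and $m$ as in Lemma~\ref{lem:missing}.
No core is empty, so the search returns a proof or runs forever.
In the latter case, as $N$ is finite, some $C$ has $\kappa_C$ in the core and $\mu(C) < m(C)$ in infinitely many rounds.
This contradicts fairness.
\qed
\end{proof}

\section{Deciding Bernays-Sch\"onfinkel}
\label{sec:epr}
For EPR input, let $c \ge 1$ be the number of constants and $v(C)$ the number of variables of $C$.
Then $C$ has at most $c^{v(C)}$ ground instances.

\begin{theorem}[EPR Decidability]
\label{thm:epr}
Let $N$ be EPR.
Every search over $\EU$ with minimal cores, fair or not, stops within $1 + \sum_{C \in N} c^{v(C)}$ rounds.
If the start clauses are appropriate, it returns a proof when $N$ is unsatisfiable and answers ``satisfiable'' otherwise.
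\end{theorem}
\begin{proof}
Let $\kappa_C$ belong to a minimal core.
Some model satisfies the rest of the core, and hence violates $\kappa_C$.
By~\eqref{eq:order} it selects all of $C^1, \ldots, C^{\mu(C)+1}$, so (D) gives $\mu(C) < c^{v(C)}$.
Thus $\mu(C)$ is raised at most $c^{v(C)}$ times.
Each round that does not stop the search raises some $\mu(C)$, and the bound follows.

If $N$ is satisfiable, the search cannot return a matrix, by Theorem~\ref{thm:sound}.
If $N$ is unsatisfiable, it cannot obtain an empty core, by Lemma~\ref{lem:missing}.
\qed
\end{proof}

This completes the proof of the main result.
The rest of the section records how it applies to variants of the search.

\paragraph{\bf Lazy generation and stronger pruning.}
In~\cite{spanning}, instances of~\eqref{eq:path} are generated on demand, and a matrix is returned only after a check for open paths.
That check ensures soundness.
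Lemma~\ref{lem:missing} still applies, since a core for some of the constraints is a core for all of them.
The bound on rounds uses only~\eqref{eq:order}, (D) and the minimality of cores, whatever other constraints are in force.
One may also forbid the instance of any selected copy to be contained in that of another, since a minimal proof obeys this restriction too.

\paragraph{\bf Unifying with spare copies.}
Read literally, constraint~(9) of~\cite{spanning} has genuine variables $\conn{L}{K}$ for spare copies as well, subject to (U).
As just noted, the bound on rounds holds for this reading by the same proof.
The answer, however, can be wrong, because one spare copy may have to stand for several missing ones.

\begin{example}
\label{ex:spare}
Take the unsatisfiable input
\[
C := \lnot P(a) \vee \lnot P(b) \qquad\qquad D := P(x)
\]
with $C$ the only start clause, an appropriate choice.
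In the first round $C^1$ must be selected, and both its literals must connect to the spare copy $D^1$.
If (U) applies to these connections, it demands $\sigma(x^1) = a$ and $\sigma(x^1) = b$.
There is then no model even without assumptions.
The only minimal core is empty, and the search answers ``satisfiable''.
\end{example}

\paragraph{\bf Arbitrary cores.}
We return to the encoding of Section~\ref{sec:encoding}.
Lemma~\ref{lem:missing} holds for all cores, so an explicit cap can replace both core minimisation and reasoning about duplicates.

\begin{corollary}[Capped Search]
\label{cor:cap}
Let $N$ be EPR with appropriate start clauses.
Omit~\eqref{eq:order} and (D), allow arbitrary cores, and delete from each core every $\kappa_C$ with $\mu(C) \ge c^{v(C)}$ before using it.
The resulting search decides satisfiability of $N$ within $1 + \sum_{C \in N} c^{v(C)}$ rounds.
\end{corollary}
\begin{proof}
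The cap gives the bound, and Theorem~\ref{thm:sound} uses neither omitted constraint.
If $N$ is unsatisfiable, each core obtained is also a core of the full encoding.
The assumption supplied by Lemma~\ref{lem:missing} survives deletion, as $\mu(C) < m(C) \le c^{v(C)}$.
\qed
\end{proof}

\section{Related Work}
The encoding, the search, and the soundness, completeness and decidability claims are due to Eisenhofer, Rawson and Kov\'acs~\cite{spanning}.
So are the count of ground instances in Theorem~\ref{thm:epr} and the plan of showing that a core names a clause with too few copies.
Their later paper~\cite{finding} adds an implementation, and remarks that connection variables for spare copies are unnecessary.
Example~\ref{ex:spare} shows that, with minimal cores, they can be harmful.
Our contribution is the direct proof of Lemma~\ref{lem:missing}.
It takes the place of Theorems~1, 3 and~5 of~\cite{spanning,finding} on the way to decidability, and makes no reference to the order in which a solver propagates or fails.

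Continuing a path by an open path through the remaining clauses is an old idea.
For $|X| = 1$ it shows that minimal proofs are fully connected~\cite[Theorem~1]{spanning}, a fact related there to work of Letz~\cite{Letz}.
For general $X$ it is the \emph{autarky} argument of Monien and Speckenmeyer~\cite{MS} in the language of paths: a minimally unsatisfiable clause set has no non-trivial autarky~\cite{Kullmann}.
Connectedness of such sets by alternating paths is a related property~\cite{Plaisted}.
Treating the unexpanded part of a problem as unconstrained, and blocking it by assumptions, is familiar from the unfolding of recursive functions in SMT~\cite{SKK}.

\section{Conclusion}
A minimal proof containing a start clause gives a model of $\EU$, without its assumptions, at every multiplicity, provided that spare copies are exempt from unification.
Together with soundness and a count of ground instances, this shows that the search decides the Bernays-Sch\"onfinkel class under the hypotheses of Theorem~\ref{thm:epr}.
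We have not tested whether the capped search of Corollary~\ref{cor:cap} is useful in practice.

\begin{thebibliography}{8}
\bibitem{Bibel}
Bibel, W.: Matings in matrices. Commun. ACM \textbf{26}(11), 844--852 (1983)

\bibitem{spanning}
Eisenhofer, C., Rawson, M., Kov\'acs, L.: Spanning matrices via satisfiability solving. arXiv:2402.10610 (2024)

\bibitem{finding}
Eisenhofer, C., Rawson, M., Kov\'acs, L.: Finding connections via satisfiability solving. arXiv:2603.06345 (2026)

\bibitem{Kullmann}
Kullmann, O.: Investigations on autark assignments. Discrete Appl. Math. \textbf{107}, 99--137 (2000)

\bibitem{Letz}
Letz, R.: Using matings for pruning connection tableaux. In: CADE-15. LNCS, vol.~1421, pp.~381--396. Springer (1998)

\bibitem{MS}
Monien, B., Speckenmeyer, E.: Solving satisfiability in less than $2^n$ steps. Discrete Appl. Math. \textbf{10}, 287--295 (1985)

\bibitem{Plaisted}
Plaisted, D.A.: Properties and extensions of alternating path relevance -- I. arXiv:1905.08842 (2019)

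\bibitem{SKK}
Suter, P., K\"oksal, A.S., Kuncak, V.: Satisfiability modulo recursive programs. In: SAS 2011. LNCS, vol.~6887, pp.~298--315. Springer (2011)
\end{thebibliography}
\end{document}
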